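# Sharp constants and cluster geometry for Dirichlet mixtures of non-analytic exponential power densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Dirichlet location mixtures of exponential power densities whose shape parameter $p$ is not an even integer and whose scale lies in a compact interval. The true density is a mixture of the same kind, and its mixing distribution has sub-exponential tails and an integrable characteristic function. Under lower bounds on the base measure and on the prior for the scale, the Hellinger errors of a posterior draw and of the Bayes estimator are both asymptotic to $\rho(\log n/n)^{(p+1)/(2p+3)}$, and the number of clusters is asymptotic to $\kappa(n/\log n)^{1/(2p+3)}$. We compute $\rho$ and $\kappa$, which do not depend on the base measure. Suppose further that an associated variational problem has a unique solution, as it does for a known scale and for the Laplace kernel. Then the cluster centres become locally equally spaced, with an explicit limiting density, and the posterior of the scale converges to a point even if the scale is not identifiable.

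**AMS 2000 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Bayes estimator, Dirichlet process, exponential power distribution, number of clusters, quantization, sharp constant.

**Contents:** 1 Introduction · 2 Preliminaries · 3 Finite mixtures · 4 Infinite mixtures · 5 Final remarks · Appendix: Auxiliary results · References

## 1. Introduction

A Dirichlet mixture prior models a density as the convolution of a kernel with a discrete random distribution. When the data come from a continuous mixture, the posterior has to imitate the mixing distribution with finitely many significant atoms, and the prior charges a price for each of them. Standard arguments turn this trade-off into an upper bound on the rate of convergence. They do not tell how many atoms are used, where they are placed, or what error results. We answer these questions for the *exponential power* (EP) kernel

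$$\psi_\sigma(x)=\frac{1}{\sigma c_p}\exp\{-|x/\sigma|^p/p\},\qquad c_p=2p^{1/p}\Gamma(1+1/p),$$

when $p>0$ is not an even integer, so that the kernel is singular at the origin. The Laplace kernel corresponds to $p=1$.

Ghosal and van der Vaart [11] obtained a nearly parametric rate for normal mixtures, and Scricciolo [16] extended it to every even $p$. For the remaining $p>1/2$, and a scale confined to a compact interval, Theorem 4.4 of [16] gives the Hellinger rate $n^{-1/4}$ if $p\ge1$ and $n^{-p/(2p+2)}$ if $p<1$, up to logarithmic factors. That article leaves open whether the bound is sharp, and whether and why the singularity slows down the posterior.

For the Laplace kernel with known scale and compactly supported mixing distributions, Gao and van der Vaart [10] improved the rate to $(\log n/n)^{3/8}$. Rousseau and Scricciolo [15] reached $n^{-2/5}$ in $L_1$, up to a logarithmic factor, with a different prior under which the mixing distribution is itself a normal mixture. These are upper bounds with unspecified constants. As for the latent structure, Ascolani [1] showed that the number of clusters is of order $\log n$ when the truth is a finite mixture of a smooth kernel and the concentration parameter is large enough.

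This article determines the first-order behaviour of the posterior. We work in the set-up of Theorem 4.4 of [16], allowing all non-even $p>0$. We assume in addition that the true mixing distribution has an integrable characteristic function and that the prior density of the scale is bounded below on its interval. We prove that the posterior concentrates near a Hellinger *sphere* around the truth, and we compute its radius. The Bayes estimator lies on the same sphere. Not even the constant in the resulting bound can therefore be lowered. We also find the number of clusters and, under a uniqueness condition, their spacings and sizes.

For example, take logistic data and a Laplace kernel whose range of scales contains 1. The Hellinger error is then asymptotic to $0.229\ldots(\log n/n)^{2/5}$ and the number of clusters to $2.10\ldots(n/\log n)^{1/5}$.

The proofs rest on two facts. The best mixture with $N$ atoms has error $(Z+o(1))N^{-p-1}$, for an explicit $Z$. The prior cost of attaining this error is $(1+o(1))N\log N$, with leading constant exactly one.

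The first fact is an analogue of Zador's theorem in quantization [13]. For related kernel discrepancies and equal weights, Colasanto et al. [6] determine the order of the error. Our lower bound adapts the linear programming method of Cohn and Kumar [5] to free weights, with an auxiliary function of Beurling–Selberg type [3]. Deducing posterior lower bounds from prior masses follows Castillo [4], and our likelihood bounds follow Walker [18]. The leave-one-out identity used for the Bayes estimator is a relative of the covariance identities of Efron [9] and Watanabe [19].

Section 2 fixes the assumptions and defines the constants. Section 3 treats approximation by finite mixtures and its prior cost. Section 4 contains the results on the posterior, and Section 5 discusses their scope. Technical lemmas are collected in the Appendix.

## 2. Preliminaries

Throughout, $p>0$ is fixed and is not an even integer. Set

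$$s=p+1,\qquad \gamma=\frac1{2s+1},\qquad q=\lfloor s\rfloor+1,\qquad N_n=\Big(\frac n{\log n}\Big)^{\gamma},\qquad \varepsilon_n=N_n^{-s}.$$

The model $\mathcal F$ consists of the densities $f=F*\psi_\sigma$, where $F$ is a probability measure on $\mathbb R$ and $\sigma\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$. Under the prior $\Pi$, $F$ is a Dirichlet process with finite base measure $\alpha$, and $\sigma\sim G$ independently. The standard properties of the Dirichlet process used below can be found in [12], Chapter 4.

The observations $X_1,\dots,X_n$ are i.i.d. from $f_0=F_0*\psi_{\sigma_0}\in\mathcal F$, with law $P_0$, and $\Pi_n$ is the posterior. We put

$$d_E^2(f,f')=\int_E(\sqrt f-\sqrt{f'})^2,\qquad d_H=d_{\mathbb R},\qquad Q_k=[k,k+1],\qquad \langle\xi\rangle=1+|\xi|.$$

Fourier transforms are $\hat\phi(\xi)=\int e^{-2\pi i\xi x}\phi(x)\,dx$, and $H^s$ is the $L_2$-Sobolev space. The following conditions are in force in all statements.

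**(A)** $F_0(|\theta|>t)\lesssim e^{-c_0t^p}$ for some $c_0>0$, and $\hat F_0$ is integrable.

**(B)** $\alpha$ has a density $\alpha'(\theta)\gtrsim e^{-b|\theta|^p}$ for some $b>0$. Either $G$ has a density bounded away from zero on $[\underline\sigma,\bar\sigma]$, or $\underline\sigma=\bar\sigma$.

The classical asymptotic formula for the Fourier transform of $e^{-|x|^p}$ ([14], Chapter 2) gives

$$\lim_{|\xi|\to\infty}|\sigma\xi|^s\hat\psi_\sigma(\xi)=b_p:=\frac{2\Gamma(p)\sin(\pi p/2)}{c_p(2\pi)^s}\ne0. \tag{2.1}$$

By differentiation, for any fixed $c,c'>0$,

$$|\psi_\sigma^{(j)}(x)|\lesssim\psi_\sigma(|x|+c')^{3/4},\qquad |x|\ge c,\quad 0\le j\le q. \tag{2.2}$$

Both statements are uniform in $\sigma\in[\underline\sigma,\bar\sigma]$. Also, $|\psi_\sigma(x)-\psi_{\sigma'}(x')|\lesssim|x-x'|^{1\wedge p}+|\sigma-\sigma'|$. Hence $\mathcal F$ is uniformly bounded and uniformly equicontinuous.

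Condition (A) implies that $f_0\in H^s$ and $f_0(x)\lesssim e^{-c|x|^p}$ for some $c>0$. The density $f_0$ may have several representations $F*\psi_\sigma$ in $\mathcal F$. In each of them, (2.1) shows that $\|\hat F\|_1\lesssim1$, so $F$ has a continuous density $g\lesssim1$. Moreover $F(Q_k)\lesssim\inf_{Q_k}f_0$. Let $\mathcal R$ be the set of these pairs $(g,\sigma)$, and define

$$I(g,\sigma)=\int\Big(\frac{g^2}{\sigma^{2s}f_0}\Big)^{\gamma},\qquad I_0=\inf_{\mathcal R}I(g,\sigma). \tag{2.3}$$

Since $2\gamma<1$, Jensen's inequality gives $I(g,\sigma)\lesssim\sum_kF(Q_k)^\gamma<\infty$, and $g^{2\gamma}\gtrsim g$ gives $I_0>0$. With $\zeta$ denoting the Riemann zeta function, the constants of the article are

$$Z^2=\tfrac12\zeta(2s)b_p^2I_0^{2s+1},\qquad \kappa=\{2s(2s+1)\zeta(2s)b_p^2\}^{\gamma}I_0,\qquad \rho^2=\frac{\kappa}{4s(2s+1)}. \tag{2.4}$$

Note that $\rho=Z\kappa^{-s}$. Some results need a further condition.

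**(U)** The infimum in (2.3) is attained at a unique pair $(g_*,\sigma_*)$.

Under (U), we write $\lambda_*=I_0^{-1}\{g_*^2/(\sigma_*^{2s}f_0)\}^\gamma$, which is a probability density. Condition (U) holds when $\underline\sigma=\bar\sigma$, because $\hat\psi_\sigma$ is positive for $p<1$ and real analytic for $p\ge1$, so that $f_0$ determines $F$. Remark 4.2 shows that it also holds when $p=1$.

## 3. Finite mixtures

The first result bounds the error of a mixture with $N$ atoms from below, and describes the mixtures that come close to the bound.

**Theorem 3.1.** *Let $f_N=F_N*\psi_{\sigma_N}\in\mathcal F$, where $F_N=\sum_{i=1}^Nw_i\delta_{\theta_i}$, $w_i\ge0$ and $\theta_1<\dots<\theta_N$. Suppose that $d_H(f_N,f_0)=O(N^{-s})$ as $N\to\infty$ along some sequence.*

*(i) For any $T_N\to\infty$, we have $\liminf N^sd_{[-T_N,T_N]}(f_N,f_0)\ge Z$.*

*(ii) Suppose that (U) holds and $N^sd_H(f_N,f_0)\to Z$. Then $\sigma_N\to\sigma_*$ and $N^{-1}\sum_i\delta_{\theta_i}$ converges weakly to $\lambda_*$. For every $\eta>0$, all but $o(N)$ indices satisfy $g_*(\theta_i)>0$ and*

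$$\big|N\lambda_*(\theta_i)(\theta_{i+1}-\theta_i)-1\big|\le\eta,\qquad \Big|\frac{Nw_i\lambda_*(\theta_i)}{g_*(\theta_i)}-1\Big|\le\eta. \tag{3.1}$$

*Proof.* Passing to subsequences, we may assume that $\sigma_N\to\sigma$ and $F_N\to F$ vaguely. Then $F*\psi_\sigma=f_0$. Thus $F$ has a density $g$ with $(g,\sigma)\in\mathcal R$, and $f_N\to f_0$ uniformly on compact sets. Put

$$I=I(g,\sigma),\qquad \lambda=I^{-1}\{g^2/(\sigma^{2s}f_0)\}^\gamma,\qquad u_N=f_N-f_0.$$

Since $\mathcal F$ is bounded, $\|u_N\|_2=O(N^{-s})$. Let $W$ be the function in Lemma A.1.

*Step 1: a local inequality.* Fix a real $\chi\in C_c^\infty$ and let $\ell=c/N$, with $c>0$ fixed. We claim that

$$\limsup\Big\{\frac1\ell\sum_{i,j}\chi(\theta_i)\chi(\theta_j)w_iw_jW\Big(\frac{\theta_i-\theta_j}\ell\Big)-\frac{\sigma^{2s}}{b_p^2\ell^{2s}}\|\chi u_N\|_2^2\Big\}\le\hat W(0)\|\chi g\|_2^2. \tag{3.2}$$

The first term in braces equals $\int\hat W(\ell\xi)|\widehat{\chi F_N}(\xi)|^2d\xi$. For fixed $\Omega$, weak convergence shows that the contribution of $|\xi|\le\Omega$ has limit superior at most $\hat W(0)\|\chi g\|_2^2$.

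For $|\xi|>\Omega$, write

$$\widehat{\chi F_N}(\xi)=b_p^{-1}|\sigma_N\xi|^s\{\widehat{\chi u_N}(\xi)+\widehat{\chi f_0}(\xi)\}+e_N(\xi),$$

$$e_N(\xi)=\int\hat\chi(\xi-\xi')\{1-b_p^{-1}|\sigma_N\xi|^s\hat\psi_{\sigma_N}(\xi')\}\hat F_N(\xi')\,d\xi'.$$

The factor in braces in $e_N$ is at most $\omega(\Omega)\langle\xi-\xi'\rangle^{2s+1}$ in absolute value, where $\omega(\Omega)\to0$ as $\Omega\to\infty$. If $|\xi-\xi'|\le|\xi|^{1/2}$, this follows from (2.1). Otherwise the factor is $O(|\xi|^s)$, and $|\xi|^s\le\Omega^{-1/2}|\xi-\xi'|^{2s+1}$.

Next, $\hat W(\ell\xi)^{1/2}\lesssim\langle\ell\xi'\rangle^{-s}\langle\xi-\xi'\rangle^s$. Since $|\hat F_N|\lesssim|\xi|^s|\hat f_N|$ for large $|\xi|$,

$$\|\langle\ell\,\cdot\rangle^{-s}\hat F_N\|_2\lesssim1+\ell^{-s}\|u_N\|_2+\|f_0\|_{H^s}=O(1).$$

By Young's inequality, $\hat W(\ell\,\cdot)^{1/2}e_N$ has norm $O(\omega(\Omega))$ in $L_2(|\xi|>\Omega)$, uniformly in $N$. The term containing $\chi f_0$ is also uniformly small for large $\Omega$, because $\chi f_0\in H^s$ and $\hat W$ is bounded. Finally, $\hat W(\xi)\le|\xi|^{-2s}$ bounds the norm of the term containing $\chi u_N$ by $|b_p|^{-1}(\sigma_N/\ell)^s\|\chi u_N\|_2=O(1)$. Letting $\Omega\to\infty$ proves (3.2).

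*Step 2: summation.* Fix a small $\delta>0$. Choose finitely many disjoint bounded intervals $J$ with closures in $\{g>0\}$, and functions $\chi_J\in C_c^\infty(J)$ with values in $[0,1]$, such that:

- each of $g,\lambda,f_0$ varies on $J$ by a factor of at most $1+\delta$;
- $\sum_J\int\chi_J^2\lambda\ge1-\delta$.

Let $g_J,\lambda_J,f_J$ be the values of $g,\lambda,f_0$ at one point of $J$. For $\theta_i\in J$, set $\chi_i=\chi_J(\theta_i)$ and $v_i=Nw_i\lambda_J/g_J$. For the remaining atoms, set $\chi_i=v_i=0$.

Apply (3.2) with $\chi=\chi_J$ and $\ell=1/(N\lambda_J)$, multiply by $\lambda_J/g_J^2$, and sum over $J$. Since $\sigma^{2s}\lambda_J^{2s+1}/g_J^2=1/(I^{2s+1}f_J)$, we obtain

$$\limsup\Big\{\frac1N\sum_J\sum_{\theta_i,\theta_j\in J}\chi_i\chi_jv_iv_jW(N\lambda_J(\theta_i-\theta_j))-\frac{N^{2s}}{b_p^2I^{2s+1}}\sum_J\frac{\|\chi_Ju_N\|_2^2}{f_J}\Big\}\le\hat W(0)+C\delta.$$

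In the diagonal terms, use $v^2=(v-1)^2+2v-1$ and

$$\frac1N\sum_i\chi_i^2v_i=\sum_J\frac{\lambda_J}{g_J}\int\chi_J^2\,dF_N=1+O(\delta)+o(1).$$

The first term in braces then equals $W(0)+\Delta_N+O(\delta)+o(1)$, where

$$\Delta_N=\frac{W(0)}N\sum_{i=1}^N\{\chi_i^2(v_i-1)^2+1-\chi_i^2\}+\frac1N\sum_J\sum_{\substack{\theta_i,\theta_j\in J\\ i\ne j}}\chi_i\chi_jv_iv_jW(N\lambda_J(\theta_i-\theta_j)).$$

Every summand of $\Delta_N$ is nonnegative. On $\bigcup J$ we have $u_N^2/f_0=(4+o(1))(\sqrt{f_N}-\sqrt{f_0})^2$. As $W(0)-\hat W(0)=2\zeta(2s)$, it follows that

$$\liminf\Big\{(1+C\delta)\frac{4N^{2s}d^2_{[-T_N,T_N]}(f_N,f_0)}{b_p^2I^{2s+1}}-\Delta_N\Big\}\ge2\zeta(2s)-C\delta. \tag{3.3}$$

Since $I\ge I_0$ and $\delta$ is arbitrary, (i) is proved.

*Step 3: the case of equality.* Under the hypotheses of (ii), inequality (3.3) forces $I=I_0$. Hence $(g,\sigma)=(g_*,\sigma_*)$ and $\limsup\Delta_N\le C\delta$.

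Fix $\eta\in(0,1/2)$. Call $i$ *good* if $\theta_i$ and $\theta_{i+1}$ lie in the same $J$, and

$$\chi_i\wedge\chi_{i+1}\ge\tfrac12,\qquad |v_i-1|\vee|v_{i+1}-1|\le\eta,\qquad \tau_i:=N\lambda_J(\theta_{i+1}-\theta_i)\ge1-\eta.$$

The function $W$ is bounded away from zero on $[0,1-\eta]$. The bound on $\Delta_N$ therefore shows that, for large $N$, at most $C_\eta\delta N$ indices are not good.

For good $i$, we have $1-\eta\le\tau_i\le(1+\delta)N\int_{\theta_i}^{\theta_{i+1}}\lambda$. Hence an interval $E$ contains at most $1+(1+\delta)N\int_E\lambda/(1-\eta)$ good atoms. Applying this to left and right half-lines, and letting $\delta\to0$ and then $\eta\to0$, gives the weak convergence.

The same inequality yields

$$\sum_{i\text{ good}}(\tau_i-1+\eta)\le(\eta+C'_\eta\delta)N.$$

The terms are nonnegative, so at most $(\sqrt\eta+C''_\eta\delta)N$ good indices have $\tau_i>1+\sqrt\eta$. Letting $\delta\to0$ and then $\eta\to0$ proves (3.1). ∎

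We next show that the Dirichlet process attains the constant $Z$ at a cost of only $\log N$ per atom. The usual construction fixes every atom to a polynomial precision in $1/N$, which loses a constant factor in the exponent. We fix only a small fraction of the atoms in this way, and use them to cancel the low-order moments of the errors made by the others.

**Theorem 3.2.** *There is $t_0>0$ such that, for all $t\in(0,t_0]$, all $\delta>0$ and all sufficiently large $N$,*

$$\Pi\Big(\int f_0^{1+t}f^{-t}\le1+2t(1+t)(Z^2+\delta)N^{-2s}\Big)\ge e^{-(1+\delta)N\log N}.$$

*Proof.* Fix $(g,\sigma)\in\mathcal R$, and put $I=I(g,\sigma)$, $\psi=\psi_\sigma$ and $m_k=\int_{Q_k}g$. It suffices to prove the assertion for small $\delta$, with $I$ in place of $I_0$ in the definition of $Z$, and with $C\delta$ in place of $\delta$. The constants $C,C_0,C_1,A,A'$ below do not depend on $\delta$ or $N$, whereas $O$ and $o$ terms may depend on $\delta$. Define

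$$\underline f(x)=\sum_km_k\psi(|x-k|+1)\le f_0(x),\qquad \|v\|_*^2=\int v^2/\underline f. \tag{3.4}$$

We make three choices in turn.

- Let $R_N=C_0(\log N)^{1/p}$, with $C_0$ so large that the integrals of $g$, $f_0^{1/2}$ and every $\psi_{\sigma'}$ over $\{|x|>R_N/3\}$ are $O(N^{-3s})$.
- Take $A\ge3s$ such that $N^{-A}\le N^{-3s}\inf_{|x|\le R_N}\underline f(x)$ for large $N$.
- Let $R_N'=C_1(\log N)^{1/p}$ satisfy $\sum_{|k|>R_N'}m_k\le N^{-A}$.

*Step 1: lattices.* Choose finitely many disjoint open intervals $J$, each contained in some $Q_k$, with $c_J:=\inf_Jg>0$. Choose $\chi_J\in C_c^\infty(J)$ with $0\le\chi_J\le c_J$, equal to $c_J$ on a subinterval of length at least $(1-\delta)|J|$, which we call the plateau. Put $a_J=c_J^2/(\sigma^{2s}\inf_Jf_0)$ and $g'=g-\sum_J\chi_J\ge0$. Because $g$ is continuous and $m_k$ decays rapidly, we can arrange that

$$\bar I:=\sum_J|J|a_J^\gamma\le I+\delta,\qquad \sum_k(1+k^2)^s\Big(\int_{Q_k}g'\Big)^{1/2}\le\delta^{s+1}. \tag{3.5}$$

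Let $\ell_J=\bar I/(Na_J^\gamma)$, and replace $\chi_J$ by

$$\mu_J=\ell_J\sum_{j\in\mathbb Z}\chi_J(j\ell_J)\delta_{j\ell_J}.$$

These measures have at most $N+O(1)$ atoms altogether. Set $v_J=\psi*(\mu_J-\chi_J)$. Poisson's summation formula shows that the mass of $\mu_J$ is $\int\chi_J+O(N^{-A})$, and that

$$\hat v_J(\xi)=\hat\psi(\xi)\sum_{j\ne0}\hat\chi_J(\xi-j/\ell_J).$$

Shift the $j$th term by $j/\ell_J$ and divide it by $\ell_J^s$. By (2.1) and dominated convergence, it then tends in $L_2$ to $b_p|\sigma j|^{-s}\hat\chi_J$, and its norm is $O(|j|^{-s})$ uniformly in $N$. Distinct terms are asymptotically orthogonal, and $s>1$. Hence

$$\|v_J\|_2^2\sim2\zeta(2s)b_p^2(\ell_J/\sigma)^{2s}\|\chi_J\|_2^2.$$

Summing over $J$ gives

$$\sum_J\int_J\frac{v_J^2}{f_0}\le(1+o(1))\,2\zeta(2s)b_p^2\,\bar I^{2s+1}N^{-2s}. \tag{3.6}$$

For $x\notin J\subset Q_k$, the value $v_J(x)$ is the error of the rectangle rule for the smooth function $\chi_J(\cdot)\psi(x-\cdot)$. Poisson's formula and (2.2) bound it by $O(N^{-q})\psi(|x-k|+1)^{3/4}$. Thus $\|v_J1_{J^c}\|_*=o(N^{-s})$.

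*Step 2: the remainder.* Discard $g'$ on the intervals $Q_k$ with $|k|>R_N'$. For the other $k$, put $m_k'=\int_{Q_k}g'\le m_k$ and $L_k=\lceil\delta N/(1+k^2)\rceil$. Cut $Q_k$ into at most $2L_k$ intervals, each of length at most $1/L_k$ and $g'$-mass at most $m_k'/L_k$.

On each of these intervals, replace $g'$ by a positive measure with at most $q$ atoms and the same moments of order less than $q$. Gaussian quadrature provides such a measure. This uses at most $C\delta N$ atoms in all. By Lemma A.2 and (3.5), the resulting change in the mixture has $\|\cdot\|_*$-norm at most

$$C\sum_k(m_k')^{1/2}L_k^{-s}\le C\delta N^{-s}.$$

*Step 3: releasing most of the atoms.* Put $M=\lceil q/\delta\rceil$ and $\eta=N^{-\delta}$. Divide the lattice points of each plateau into groups of $M$ consecutive points, leaving fewer than $M$ ungrouped. In each group, call the first $q$ atoms *anchors* and the others *free*.

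Replace each free atom $c_J\ell_J\delta_\theta$ by an arbitrary positive measure on $[\theta,\theta+\eta\ell_J]$ whose mass lies in $[c_J\ell_J,(1+\eta)c_J\ell_J]$. Let $\nu$ be the total change in a group, and let $V$ be the interval of length $M\ell_J$ that starts at its first point. In the notation of Lemma A.2, $[\nu]_V=O(\eta^{1/2}/N)$.

Subtract $\int P_i\,d\nu$ from the weight of the $i$th anchor, where $P_1,\dots,P_q$ are the Lagrange polynomials of the anchors. These corrections are $O(\eta^{1/2}/N)$, so the weights remain positive. The corrected change annihilates all polynomials of degree less than $q$. There are $O(N)$ groups, so Lemma A.2 bounds the effect on the mixture by $O(\eta^{1/2}N^{-s})$ in $\|\cdot\|_*$.

Let $\mu$ be the measure obtained from Steps 1–3. Uniformly over the choices in Step 3, we have $\mu(\mathbb R)=1+O(N^{-A})$, $\psi*\mu\ge\underline f/2-O(N^{-A})$, and

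$$\psi*\mu-f_0=\sum_Jv_J1_J+e+O(N^{-A}),\qquad \|e\|_*\le(C\delta+o(1))N^{-s}. \tag{3.7}$$

Here the $O(N^{-A})$ terms are uniform in $x$. Call the atoms that are not free *pinned*. Their locations are fixed, and there are at most $C\delta N\le N$ of them.

*Step 4: prior probability.* Let $\tau=N^{-A'}$, where $N\tau+\tau^{1\wedge p}\le N^{-A}$. To each atom, located at $\theta$ say, attach an interval $U$ and a measure $\alpha_U$ as follows:

- for a free atom, $U=[\theta,\theta+\eta\ell_J]$ and $\alpha_U(dx)=c1_U(x)e^{-b|x|^p}dx$;
- for a pinned atom, $U=[\theta,\theta+\tau]$ and $\alpha_U(dx)=cN^{-1}1_U(x)e^{-b|x|^p}dx$.

The free intervals are disjoint, so $\sum_U\alpha_U\le\alpha/2$ for small $c>0$. We may therefore write $F=Y/Y(\mathbb R)$, where $Y=Y_0+\sum_UY_U$ is a sum of independent gamma processes with shape measures $\alpha-\sum_U\alpha_U$ and $\alpha_U$.

Require each free $Y_U$ to have mass in the range allowed in Step 3. These processes then determine $\mu$. Require further that:

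- each pinned $Y_U$ has mass in $[w,w+\tau]$, where $w$ is the weight of that atom in $\mu$;
- $Y_0(\mathbb R)\le\tau$;
- the scale $\sigma'$ drawn from $G$ satisfies $|\sigma'-\sigma|\le\tau$.

A gamma variable with shape $a\le1$ falls in $[w,w']\subset[0,3]$ with probability at least $e^{-3}a(w'-w)(w')^{a-1}$. For a free atom, this is at least a multiple of $\eta^2/N=N^{-1-2\delta}$. Conditionally on the free processes, each other requirement has probability at least $N^{-C}$, by (B) and the choice of $R_N'$. The whole event thus has probability at least $\exp\{-(1+C\delta)N\log N\}$.

*Step 5: the divergence.* On this event, $f=F*\psi_{\sigma'}$ satisfies $\|f-\psi*\mu\|_\infty=O(N^{-A})$. Hence $f\wedge f_0\ge\underline f/3$ on $[-R_N,R_N]$. By (3.7) and equicontinuity, $f/f_0\to1$ uniformly on $\bigcup J$. From (3.6) and (3.7),

$$\int_{|x|\le R_N}\frac{(f-f_0)^2}{f\wedge f_0}\le\{2\zeta(2s)b_p^2I^{2s+1}+C\delta\}N^{-2s}. \tag{3.8}$$

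For $0<t\le1$ and $y>0$, Taylor's formula with integral remainder gives

$$\varphi(y):=y^{-t}-1+t(y-1)\le\frac{t(1+t)}2\,\frac{(y-1)^2}{y\wedge1}.$$

Since $\int f_0^{1+t}f^{-t}-1=\int f_0\varphi(f/f_0)$, it remains to treat $|x|>R_N$, where we use $f_0\varphi(f/f_0)\le f_0^{1+t}f^{-t}+tf$.

We have $f(x)\gtrsim e^{-C|x|^p}$, with $C$ depending only on $p$ and $\underline\sigma$. So $f_0^{1+t}f^{-t}\lesssim f_0^{1/2}$ when $t\le t_0$, for a suitable $t_0\le 1$. Also $F(|\theta|>R_N/2)=O(N^{-3s})$. By the choice of $R_N$, the region $|x|>R_N$ contributes $O(N^{-3s})$, which completes the proof. ∎

**Remark 3.1.** Leaving out Step 3 and normalizing $\mu$ gives a mixture with at most $(1+C\delta)N$ atoms that satisfies (3.8). Together with Theorem 3.1, this shows that the least Hellinger error of a mixture in $\mathcal F$ with $N$ atoms is $(Z+o(1))N^{-s}$.

## 4. Infinite mixtures

### 4.1. The posterior distribution

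Put $a_n=n\varepsilon_n^2=N_n\log n$, and note that $\log N_n\sim\gamma\log n$. We call a sequence *negligible* if it is eventually bounded by $e^{-ca_n}$ for some $c>0$.

**Theorem 4.1.** *For every $\eta>0$, the sequence*

$$\mathbb E_0\,\Pi_n\big(|d_H(f,f_0)-\rho\varepsilon_n|>\eta\varepsilon_n\big)$$

*is negligible, where $\varepsilon_n=(\log n/n)^{(p+1)/(2p+3)}$ and $\rho$ is given by (2.4).*

*Proof.* The function $\Phi(y)=2Z^2y^{-2s}+\gamma y$ has its unique minimum on $(0,\infty)$ at $y=\kappa$. Write $\Phi_*=\Phi(\kappa)$ and $\Lambda_n=\prod_{i\le n}(f/f_0)(X_i)$.

*Step 1: the denominator.* Let $B$ be the set in Theorem 3.2 with $N=\lceil\kappa N_n\rceil$. Then $\log\Pi(B)\ge-(1+\delta)(\gamma\kappa+o(1))a_n$. By Jensen's inequality,

$$\mathbb E_0\Big(\int\Lambda_n\,d\Pi(\cdot\mid B)\Big)^{-t}\le\exp\{2t(1+t)(Z^2+\delta)\kappa^{-2s}a_n\}.$$

Take $t$ and $\delta$ small and apply Markov's inequality. It follows that, for every $\delta>0$,

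$$P_0^n\Big(\int\Lambda_n\,d\Pi<e^{-(\Phi_*+\delta)a_n}\Big)\quad\text{is negligible.} \tag{4.1}$$

*Step 2: a criterion.* Fix $t\in(0,1/2]$ and put $D_t(f)=1-\int f^tf_0^{1-t}$. Suppose that a set $A_n$ of parameters has the following properties, for constants with $\beta+\beta'>\Phi_*$:

- its densities are covered by $e^{o(a_n)}$ of the cells in Lemma A.4, and $D_t\ge t\beta\varepsilon_n^2$ on these cells;
- $\Pi(A_n)\le e^{-\beta'a_n}$.

Then $\mathbb E_0\Pi_n(A_n)$ is negligible. Indeed,

$$\Pi_n(A_n)\le\Pi_n(A_n)^t\le\Big(\int\Lambda_n\,d\Pi\Big)^{-t}\sum_{\mathcal C}\Big(\int_{A_n\cap\mathcal C}\Lambda_n\,d\Pi\Big)^t,$$

where the sum runs over the cells, and (4.1) and Lemma A.5 apply.

First take $t=1/2$, so that $D_t=d_H^2(\cdot,f_0)/2$, and use cells whose width is a small multiple of $\varepsilon_n^{1/2}$. The criterion shows that $\{d_H(f,f_0)>\varepsilon_n^{1/2}\}$ has negligible expected posterior mass.

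By Lemma A.4, its complement is covered by $e^{o(a_n)}$ cells of width $\varepsilon_n/\sqrt{\log n}$, each meeting that complement. Equicontinuity shows that $\|\sqrt f-\sqrt{f_0}\|_\infty\to0$ uniformly over the complement. If $T_n\to\infty$ sufficiently slowly, then $f/f_0\to1$ uniformly on $E_n=[-T_n,T_n]$ and over all members of these cells.

Now $D_t(f)=\int f_0\phi_t(f/f_0)$, where $\phi_t(y)=1-t+ty-y^t$. By concavity, $\phi_t(y)\ge t(\sqrt y-1)^2$ for all $y\ge0$. As $y\to1$, $\phi_t(y)\sim2t(1-t)(\sqrt y-1)^2$. On these cells, therefore,

$$D_t(f)\ge t\big\{2(1-t-o(1))\,d_{E_n}^2(f,f_0)+d_{E_n^c}^2(f,f_0)\big\}. \tag{4.2}$$

*Step 3: counting atoms.* Let $S_n(F)$ be the least number of points that together carry $F$-mass greater than $1-n^{-3}$. In the stick-breaking construction, the mass left after $N$ steps is $\exp\{-Y/\alpha(\mathbb R)\}$, where $Y\sim\text{Gamma}(N,1)$. Hence

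$$\Pi(S_n>N)\le\frac{\{3\alpha(\mathbb R)\log n\}^N}{N!}.$$

For each fixed $y\ge0$, this gives

$$\Pi(S_n\ge yN_n)\le e^{-(\gamma y-o(1))a_n}. \tag{4.3}$$

Associate with each $(F,\sigma)$ the numbers

$$x=\frac{d_{E_n}(f,f_0)}{\varepsilon_n},\qquad y=\frac{S_n(F)}{N_n},\qquad z=\frac{d_{E_n^c}(f,f_0)}{\varepsilon_n}.$$

For $\delta>0$, the region $\{2x^2+z^2+\gamma y\ge\Phi_*+\delta\}$ is contained in finitely many sets $\{x\ge x_0,\ y\ge y_0,\ z\ge z_0\}$ with $2x_0^2+z_0^2+\gamma y_0>\Phi_*$. Within a cell, $x$ and $z$ vary by $o(1)$. Taking $t$ small, we see from (4.2), (4.3) and the criterion that this region has negligible expected posterior mass.

*Step 4: identification of the limit.* Consider any sequence of parameters along which $\limsup(2x^2+z^2+\gamma y)\le\Phi_*$, and let $(x',y',z')$ be a limit point of $(x,y,z)$.

Restricting $F$ to its $S_n(F)$ largest atoms and renormalizing moves $f$ by $O(n^{-3/2})$ in $d_H$. Theorem 3.1(i), with $N=\lceil y''N_n\rceil$, then gives $x'\ge Z(y'')^{-s}$ for every $y''>y'$. So $y'>0$, $x'\ge Z(y')^{-s}$, and

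$$\Phi(y')+(z')^2\le2(x')^2+(z')^2+\gamma y'\le\Phi_*.$$

This forces $(x',y',z')=(\rho,\kappa,0)$. Combined with Step 3, it shows that, for every $\eta>0$,

$$\mathbb E_0\Pi_n\big(|x-\rho|+|y-\kappa|+z>\eta\big)\quad\text{is negligible.} \tag{4.4}$$

Since $d_H^2(f,f_0)=(x^2+z^2)\varepsilon_n^2$, the theorem follows. ∎

### 4.2. The clusters

In the hierarchical form of the model, $\vartheta_1,\dots,\vartheta_n$ are i.i.d. from $F$, and $X_j$ has density $\psi_\sigma(\cdot-\vartheta_j)$. Let $\theta_1<\dots<\theta_{K_n}$ be the distinct latent values and $n_1,\dots,n_{K_n}$ their multiplicities. Convergence in probability refers here to drawing the data from $P_0^n$ and then all parameters and latent values from the posterior.

**Theorem 4.2.** *In probability,*

$$\frac{K_n}{(n/\log n)^{1/(2p+3)}}\to\kappa.$$

*If (U) holds, then, also in probability, $\sigma\to\sigma_*$ and $K_n^{-1}\sum_i\delta_{\theta_i}\to\lambda_*$ weakly. Moreover, for every $\eta>0$, the proportion of clusters that satisfy $g_*(\theta_i)>0$ and*

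$$\big|K_n\lambda_*(\theta_i)(\theta_{i+1}-\theta_i)-1\big|\le\eta,\qquad \Big|\frac{n_i}{n}\cdot\frac{K_n\lambda_*(\theta_i)}{g_*(\theta_i)}-1\Big|\le\eta$$

*tends to one in probability.*

*Proof.* Given the latent values, the scale and the data, $F$ is a Dirichlet process with base measure $\alpha+\sum_in_i\delta_{\theta_i}$. Each $F(\{\theta_i\})$ is stochastically at least as large as a $\text{Beta}(1,n-1+\alpha(\mathbb R))$ variable. With conditional probability $1-O(1/n)$, all these masses exceed $n^{-3}$, and then $K_n\le S_n(F)$. By (4.4), $K_n\le(\kappa+o_P(1))N_n$.

The mass of $F$ outside the cluster centres is $\text{Beta}(\alpha(\mathbb R),n)$, and so is $O_P(1/n)$. Let $F^*=\sum_iw_i\delta_{\theta_i}$ be the normalized restriction of $F$ to the centres. Theorem 4.1 gives

$$d_H(F^**\psi_\sigma,f_0)=(\rho+o_P(1))\varepsilon_n.$$

By Theorem 3.1(i), the probability that $K_n\le yN_n$ tends to zero whenever $Zy^{-s}>\rho$, that is, whenever $y<\kappa$. This proves the first assertion.

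It follows that $K_n^sd_H(F^**\psi_\sigma,f_0)\to Z$ in probability. Theorem 3.1(ii) holds for every deterministic sequence with this property, so its conclusions hold in probability. This gives the remaining assertions with $w_i$ in place of $n_i/n$.

Conditionally, $(w_i)$ is Dirichlet with parameters $(n_i)$. The conditional mean of $\sum_i|w_i-n_i/n|$ is thus at most $\sum_i\sqrt{n_i}/n\le\sqrt{K_n/n}$, which tends to zero in probability. Finally, $\lambda_*/g_*$ is bounded on compact subsets of $\{g_*>0\}$, and these contain all but an arbitrarily small proportion of the centres. Hence $w_i$ may be replaced by $n_i/n$. ∎

### 4.3. The Bayes estimator

A lower bound for posterior draws need not apply to their average $\bar f_n=\int f\,d\Pi_n$. One might expect lattices with different offsets to average out. The next result shows that averaging does not even improve the constant.

**Theorem 4.3.** *We have $\mathbb E_0\{d_H(\bar f_n,f_0)/\varepsilon_n-\rho\}^2\to0$. In particular,*

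$$\mathbb E_0\,d_H^2(\bar f_n,f_0)\sim\rho^2\Big(\frac{\log n}{n}\Big)^{(2p+2)/(2p+3)}.$$

*Proof.* Write $\Pi_n[\cdot]$ for posterior expectation and $\mathbb P_n$ for the empirical measure. Fix $E=[-T,T]$, and put

$$h_f=(f/f_0-1)1_E,\qquad m(f)=P_0h_f,\qquad V_n=\mathbb E_0\int_E\frac{\Pi_n[(f-\bar f_n)^2]}{\bar f_n}.$$

Bayes' formula gives $d\Pi_{n+1}=\{f(X_{n+1})/\bar f_n(X_{n+1})\}\,d\Pi_n$. Integrating over $X_{n+1}$, we find

$$\mathbb E_0\Pi_{n+1}[h_f(X_{n+1})]=\mathbb E_0\int_E\frac{\Pi_n[(f-f_0)f]}{\bar f_n}=V_n+\mathbb E_0\Pi_n[m].$$

By exchangeability, $h_f(X_{n+1})$ on the left may be replaced by $\mathbb P_{n+1}h_f$. Therefore

$$V_n=\mathbb E_0\Pi_{n+1}[(\mathbb P_{n+1}-P_0)h_f]+\mathbb E_0\{\Pi_{n+1}[m]-\Pi_n[m]\}. \tag{4.5}$$

The functions $h_f$ are uniformly bounded. By Theorem 4.1, all posterior expectations on the right may be restricted to $B=\{d_H(f,f_0)\le2\rho\varepsilon_n\}$ with negligible error.

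On $B$ we have $P_0h_f^2\lesssim\varepsilon_n^2$. By Lemma A.3, the class $\{h_f\}$ has sup-norm entropy $O(\eta^{-1/s})$ at radius $\eta$. Its bracketing integral up to a multiple of $\varepsilon_n$ is therefore $O(\varepsilon_nN_n^{1/2})$. The maximal inequality (A.1) bounds the first term of (4.5) by

$$O\big(\varepsilon_n\sqrt{N_n/n}\big)=O\big(\varepsilon_n^2/\sqrt{\log n}\big).$$

For the second term, put $m'=m1_B$, so that $|m'|\le4\rho\varepsilon_n$. Since $\int(f-\bar f_n)=0$,

$$\mathbb E_0\big(\Pi_{n+1}[m']\mid X_1,\dots,X_n\big)-\Pi_n[m']=\int\frac{f_0-\bar f_n}{\bar f_n}\,\Pi_n[m'(f-\bar f_n)].$$

Let $u=|\sqrt{f_0}-\sqrt{\bar f_n}|$ and $v^2=\Pi_n[(\sqrt f-\sqrt{\bar f_n})^2]$. Pointwise,

$$|f_0-\bar f_n|\le2u\sqrt{\bar f_n}+u^2,\qquad \Pi_n[|f-\bar f_n|]\le\min\{2\bar f_n,\ 2v\sqrt{\bar f_n}\}.$$

The last integral is thus at most $4\rho\varepsilon_n\int(4uv+2u^2)$ in absolute value. By convexity of $d_H^2$, this is $O(\varepsilon_n)\Pi_n[d_H^2(f,f_0)]$, whose expectation is $O(\varepsilon_n^3)$.

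We have shown that $V_n=o(\varepsilon_n^2)$ for each fixed $T$. The same then holds for $E=E_n=[-T_n,T_n]$ if $T_n\to\infty$ slowly enough. On $E_n$, use $(\sqrt f-\sqrt{\bar f_n})^2\le(f-\bar f_n)^2/\bar f_n$. On $E_n^c$, use the triangle inequality, convexity and (4.4). This gives

$$\mathbb E_0\Pi_n[d_H^2(f,\bar f_n)]\le V_n+4\,\mathbb E_0\Pi_n[d^2_{E_n^c}(f,f_0)]=o(\varepsilon_n^2).$$

The triangle inequality and Theorem 4.1 complete the proof. ∎

**Remark 4.1.** Theorems 4.1 and 4.2 imply that, in probability,

$$\frac{n\,d_H^2(f,f_0)}{K_n\log n}\to\frac1{4(p+1)(2p+3)}.$$

This limit involves neither the true density nor the base measure.

**Remark 4.2.** For the Laplace kernel, $b_1=(2\pi)^{-2}$ and $\zeta(4)=\pi^4/90$. Hence

$$\kappa=72^{-1/5}I_0,\qquad \rho^2=\kappa/40.$$

The representation of $f_0$ with scale $\sigma$ must have $g=f_0-\sigma^2f_0''$, and it exists exactly when this function is nonnegative. Since $\sigma^{-2}g=\sigma^{-2}f_0-f_0''$ is strictly decreasing in $\sigma$, condition (U) holds, and $\sigma_*$ is the largest admissible scale.

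For the normal-Laplace density of Remark 4.7 in [16], $F_0$ has a normal density $g_0$, and

$$g=(\sigma/\sigma_0)^2g_0+\{1-(\sigma/\sigma_0)^2\}f_0.$$

Every $\sigma\in[\underline\sigma,\sigma_0]$ is admissible. No larger scale is, because $g_0/f_0\to0$ in the tails. The scale is therefore not identifiable when $\underline\sigma<\sigma_0$, and yet its posterior converges to $\sigma_0$. The bound $n^{-1/4}(\log n)^{5/4}$ of [16] is replaced by the exact error

$$40^{-1/2}\,72^{-1/10}\sigma_0^{-2/5}\Big\{\int(g_0^2/f_0)^{1/5}\Big\}^{1/2}\Big(\frac{\log n}n\Big)^{2/5}.$$

**Remark 4.3.** Let $p=1$ and $\underline\sigma\le1\le\bar\sigma$, and let $f_0$ be the standard logistic density. Then $f_0''=f_0-6f_0^2$, so $\sigma_*=1$ and $g_*=6f_0^2$, which satisfies (A). In terms of the beta function,

$$\kappa=2^{-1/5}B(3/5,3/5)=2.10\ldots,\qquad \rho=0.229\ldots.$$

The limiting density of the cluster centres is proportional to $\cosh^{-6/5}(\theta/2)$. It differs from the mixing density $g_*$, which is proportional to $\cosh^{-4}(\theta/2)$.

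## 5. Final remarks

Under (A) and (B), the loss of the nearly parametric rate observed in [16] is real, and it occurs even for analytic densities such as the normal-Laplace and the logistic. Its cause can be read from the proofs. Each atom leaves a singularity of the kernel in the fitted density. Locally equal spacing makes these singularities cancel as well as possible, but a squared error of order $b_p^2N^{-2p-2}$ remains, while the prior charges $\log N$ for each atom. The coefficient $b_p$ contains the factor $\sin(\pi p/2)$, which vanishes exactly for the analytic kernels.

The results are asymptotic for fixed $p$ and $f_0$. We claim no uniformity as $p$ approaches an even integer. Relative errors of order $\log\log n/\log n$ already enter (4.3), so the limits may be approached slowly. Mixing distributions with a singular part, priors for the scale with support $(0,\infty)$, and the sharp constant for the $L_1$-metric are not covered.

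## Appendix: Auxiliary results

Besides (2.1), we use three published results.

*Polynomial approximation* (Dupont and Scott [7]). Let $|\cdot|_{H^s(V)}$ be the Sobolev seminorm on an interval $V$, in Slobodeckij form when $s$ is not an integer. For $\phi\in H^s(0,1)$, there is a polynomial $P$ of degree less than $s$ with $\|\phi-P\|_{H^s(0,1)}\lesssim|\phi|_{H^s(0,1)}$.

*Entropy of Besov balls* (Edmunds and Triebel [8], Section 3.3; Birgé and Massart [2]). For $s>1$, the unit ball of $B^s_{1,\infty}[0,1]$ is bounded in the supremum norm. For every $\eta>0$, it can be covered by $\exp(C\eta^{-1/s})$ balls of radius $\eta$ in that norm.

*A maximal inequality* (van der Vaart and Wellner [17], Lemma 3.4.2). Suppose that $P_0h^2<\delta^2$ and $\|h\|_\infty\le M$ for all $h\in\mathcal H$. Let $\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(\eta,\mathcal H,L_2(P_0))\}^{1/2}d\eta$. Then

$$\mathbb E_0\sup_{h\in\mathcal H}|(\mathbb P_n-P_0)h|\lesssim\frac{\mathcal J}{\sqrt n}\Big(1+\frac{\mathcal JM}{\delta^2\sqrt n}\Big). \tag{A.1}$$

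The first lemma supplies the auxiliary function behind the sharp lower bound.

**Lemma A.1.** *There is a continuous, even, integrable function $W\ge0$, positive on $(-1,1)$, such that*

$$0\le\hat W(\xi)\le\hat W(0)\wedge|\xi|^{-2s},\qquad W(0)-\hat W(0)=2\zeta(2s).$$

*Proof.* Let $\varphi(\xi)=\xi^{-2s}$ and

$$\tilde U(\xi)=\sum_{k\ge1}k\,\varphi''(\xi+k),\qquad \xi>-1.$$

This function is positive and decreasing, and $\tilde U''>0$. Put $U(\xi)=\tilde U(|\xi|)$. Then $U\le\tilde U$ on $(-1,\infty)$, and $\int U=-2\sum_kk\varphi'(k)=4s\zeta(2s)$.

Pólya's representation $U(\xi)=\int_0^\infty(t-|\xi|)_+\tilde U''(t)\,dt$ shows that $\hat U$ is everywhere positive. Define

$$W(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2\hat U(x).$$

Then $W(0)=4s\zeta(2s)$ and $\hat W=(1-|\cdot|)_+*U\ge0$. Since $W\ge0$, we have $\hat W\le\hat W(0)$. For $\xi>0$, summation by parts gives

$$\hat W(\xi)\le\int_{-1}^1(1-|v|)\tilde U(\xi+v)\,dv=\sum_{k\ge1}k\{\varphi(\xi+k+1)-2\varphi(\xi+k)+\varphi(\xi+k-1)\}=\varphi(\xi).$$

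Finally,

$$\hat W(0)=2\sum_{k\ge1}k\{\varphi(k+1)-\varphi(k)-\varphi'(k)\}=4s\zeta(2s)-2\zeta(2s).\qquad∎$$

For a signed measure $\nu$ on a compact interval $V$, let $[\nu]_V$ be the supremum of $|\int\phi\,d\nu|$ over the functions with $|\phi|\le1$ and $|\phi(x)-\phi(y)|\le(|x-y|/|V|)^{1/2}$. It does not exceed the total variation of $\nu$.

**Lemma A.2.** *Let $\|\cdot\|_*$ be as in (3.4), and suppose that $m_k>0$. Let $\nu=\sum_V\nu_V$, where the intervals $V\subset Q_k$ have disjoint interiors, and $\nu_V$ is supported on $V$ and annihilates the polynomials of degree less than $q$. Then*

$$\|\psi*\nu\|_*^2\lesssim m_k^{-1}\sum_V|V|^{2s-1}[\nu_V]_V^2.$$

*Proof.* Let $\phi\in H^s(\mathbb R)$. Polynomial approximation, the embedding $H^s(0,1)\subset C^{1/2}[0,1]$ and rescaling give

$$\Big|\int\phi\,d\nu_V\Big|\lesssim[\nu_V]_V\,|V|^{s-1/2}\,|\phi|_{H^s(V)}.$$

Since $\sum_V|\phi|^2_{H^s(V)}\lesssim\|\phi\|^2_{H^s}$, the Cauchy–Schwarz inequality yields

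$$\|\nu\|_{H^{-s}}^2\lesssim\sum_V|V|^{2s-1}[\nu_V]_V^2.$$

On $|x-k|\le3$ we have $\underline f\gtrsim m_k$, and $\|\psi*\nu\|_2\lesssim\|\nu\|_{H^{-s}}$ by (2.1).

For $|x-k|>3$, multiply $\psi(x-\cdot)$ by a smooth cutoff that equals one on $Q_k$ and is supported in $(k-1,k+2)$. Duality and (2.2) give

$$|\psi*\nu(x)|\lesssim\|\nu\|_{H^{-s}}\,\psi(|x-k|+1)^{3/4}.$$

It remains to use $\underline f(x)\ge m_k\psi(|x-k|+1)$ and the integrability of $\psi^{1/2}$. ∎

The next two lemmas bound the complexity of the model, with no restriction on the tails of $F$.

**Lemma A.3.** *The restrictions to $Q_k$ of the densities $f\in\mathcal F$ with $\inf_{Q_k}f\le\beta$ are bounded by $C\beta^{3/4}$. They can be covered by $\exp\{C(\beta^{3/4}/\eta)^{1/s}\}$ sup-norm balls of radius $\eta$. The constant $C$ does not depend on $k$, $\beta$ or $\eta$.*

*Proof.* On bounded sets, the $q$th difference of $\psi_\sigma$ with step $z$ is $O(|z|^p)$ for $|x|\le2q|z|$, and $O(|z|^q|x|^{p-q})$ elsewhere. Since $q>p+1$, its integral is $O(|z|^s)$. Using this when $\theta$ is within distance one of $Q_k$, and (2.2) otherwise, we get

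$$\|\psi_\sigma(\cdot-\theta)\|_{B^s_{1,\infty}(Q_k)}\lesssim\Big\{\inf_{x\in Q_k}\psi_\sigma(x-\theta)\Big\}^{3/4}.$$

The inequalities of Minkowski and Jensen now give $\|f\|_{B^s_{1,\infty}(Q_k)}\lesssim(\inf_{Q_k}f)^{3/4}$. Apply the entropy bound for Besov balls. ∎

Let $r_n\asymp(\log n)^{1/p}$ be an integer with $P_0(|x|>r_n)\le n^{-2}$. A *cell of width* $\eta$ is the set of all densities $f$ that satisfy

$$l\le\sqrt f\le u\ \text{ on }[-r_n,r_n],\qquad l'\le\Big(\int_{|x|>r_n}f\Big)^{1/2}\le l'+\eta.$$

Here $l'\ge0$ is a number, and $l,u\ge0$ are functions with $u-l\le\eta/(1+|k|)$ on $[k,k+1)$.

Cells are closed under mixing. If $E$ is $\mathbb R$, or $[-T,T]$ with $T\le r_n$, or the complement of such an interval, then $d_E(\cdot,f_0)$ varies by $O(\eta+1/n)$ over a cell.

**Lemma A.4.** *For $1/n\le\eta\le1$ and $0<d\le2$, the set $\{f\in\mathcal F:d_H(f,f_0)\le d\}$ is covered by at most*

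$$\exp\big\{C\eta^{-1/s}(1+d^{1/(2s)}r_n^2)+Cr_n\log n\big\}$$

*cells of width $\eta$.*

*Proof.* Put $\eta_k=\eta/(1+|k|)$. For $f$ in the set,

$$\inf_{Q_k}f\le\beta_k:=2P_0(Q_k)+2d^2.$$

By Lemma A.3, the densities with $\inf_{Q_k}f\le n^{-4}$ fit in the single bracket $0\le\sqrt f\le\eta_k$ on $Q_k$, for large $n$.

Divide the others into $O(\log n)$ classes of the form $\beta/2<\inf_{Q_k}f\le\beta$, with $\beta\le\beta_k$. Within a class, approximating $f$ to within $c\eta_k\sqrt\beta$ gives a bracket of width $\eta_k$ for $\sqrt f$. By Lemma A.3, the logarithm of the number of brackets needed is $O((\beta_k^{1/4}/\eta_k)^{1/s})$.

Sum over $|k|\le r_n$, using the rapid decay of $P_0(Q_k)$. Finally, allow $O(1/\eta)$ values of $l'$. ∎

The last lemma is the predictive argument of Walker [18], with a general exponent.

**Lemma A.5.** *Let $0<t<1$, and let $A$ be a set of parameters whose densities belong to a set $\mathcal C$ that is closed under mixing. Then*

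$$\mathbb E_0\Big(\int_A\Lambda_n\,d\Pi\Big)^t\le\Pi(A)^t\exp\Big\{-n\inf_{f\in\mathcal C}D_t(f)\Big\}.$$

*Proof.* Assume that $\Pi(A)>0$. The ratio $\int_A\Lambda_{i+1}\,d\Pi\big/\int_A\Lambda_i\,d\Pi$ equals $(f_i/f_0)(X_{i+1})$, where $f_i\in\mathcal C$ is the posterior mean under the prior restricted to $A$. Given $X_1,\dots,X_i$, the $t$th power of this ratio has mean $1-D_t(f_i)$. The result follows by induction. ∎
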